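\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\operatorname{Ei}}

\begin{document}
\title{Quantum Equilibria of a Uniform AND-OR Tree:\\
below the Square Root under Independent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum algorithms for a uniform $b$-ary AND-OR tree with $n$ leaves whose values follow a known independent distribution (ID). Errors are averaged over the distribution, separately for each value of the root. Against correlated distributions, $\Theta(\sqrt n)$ queries are necessary and sufficient. We show that, for each fixed $b$, polynomially fewer queries suffice against every ID. For binary trees, the hardest ID costs between $\Omega(n^{0.347})$ and $O(n^{0.41})$ queries. For large $b$, we determine the quantum branching factor of the hardest ID up to an additive error that tends to zero: it is $\sqrt{\lambda\Ei(\lambda)}+o(1)$, where $\lambda e^\lambda=b$. Within this error it is attained by identically distributed leaves, even when the probability of the root is prescribed in $[1/b,1-1/b]$. This is an asymptotic quantum counterpart of the theorems of Pearl, Tarsi, Liu--Tanaka and Suzuki--Niida. It implies that the quantum speed-up on critical random game trees is strictly less than quadratic for all large $b$.
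\end{abstract}

\section{Introduction}

The standard measure of a game-searching procedure is its branching factor, the rate at which its cost grows with the height of a random tree. For alpha-beta pruning, its study began with Knuth and Moore \cite{KM75} and Baudet \cite{Ba78}. Pearl \cite{Pe80,Pe82} and Tarsi \cite{Ta83} found the optimal classical value for a uniform $b$-ary tree whose leaves follow a critical independent identical distribution (IID). It is
\[
P_b=\frac{\xi}{1-\xi},\qquad\text{where }\ \xi^b=1-\xi,\quad 0<\xi<1 .
\]

Liu and Tanaka \cite{LT07} let an adversary choose any independent distribution (ID). The best cost against the worst choice is called the equilibrium among IDs. Suzuki and Niida identified the worst choice by fixing the probability of the root, that is, the probability that the root has the value 0. Let $d_r$ be the IID for which this probability is $r$. Let $c_{b,h}(r)$ be the expected cost of left-to-right alpha-beta pruning against $d_r$ on the tree of height $h$.

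\begin{theorem}[Suzuki and Niida \cite{SN15}; extended in \cite{PPNTY17,Su18}]\label{thm:classical}
Let $0<r<1$. Among IDs in which the root has probability $r$, the least expected cost of a deterministic algorithm is maximized by $d_r$. The maximum is $c_{b,h}(r)$.
\end{theorem}

We ask what this equilibrium becomes when queries are quantum. In the worst case, a tree with $n=b^h$ leaves takes $O(\sqrt n)$ quantum queries \cite{FGG08,ACRSZ10,Re11}, and $\Omega(\sqrt n)$ are necessary \cite{BS04}. There are thus two natural guesses. One is $\sqrt n$, which is also the order of the smallest certificate of any input. The other is the square root of the classical equilibrium. We show that the first guess is wrong for every $b$, and that the second is wrong for all large $b$.

Let $Q(d)$ be the least number of quantum queries with which an algorithm that knows $d$ finds the value of the root, with error probability at most $1/3$ conditioned on either value. Let $Q_{b,h}(r)$ be the maximum of $Q(d)$ over IDs in which the root has probability $r$. With $\Ei$ denoting the exponential integral, put
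\[
B_b=\sqrt{\lambda\Ei(\lambda)},\qquad\text{where }\ \lambda e^{\lambda}=b .
\]
Thus $B_b\sim\sqrt{b/\ln b}$.

\begin{maintheorem}
Consider a uniform $b$-ary AND-OR tree of height $h\ge1$, with $n=b^h$ leaves. Let $0<r<1$.

$(1)$ For every $b\ge2$ there are $A_b,\delta_b>0$, independent of $h$ and $r$, such that
\[
\tfrac1{144}\sqrt{c_{b,h}(r)}\ \le\ Q(d_r)\ \le\ Q_{b,h}(r)\ \le\ A_b\,n^{1/2-\delta_b}.
\]

$(2)$ For $b=2$ we have $Q_{2,h}(r)=O\bigl((4-\sqrt5)^{h/2}\bigr)=O(n^{0.41})$, uniformly in $r$. For fixed $r$ we have $Q(d_r)=\Omega(n^{0.347})$.

$(3)$ Let $b$ be sufficiently large and let $\varepsilon_b=(\ln b)^8/\sqrt b$. There is $A_b>0$ such that, for all $h$ and all $r\in[1/b,\,1-1/b]$,
\[
A_b^{-1}(B_b-\varepsilon_b)^h\ \le\ Q(d_r)\ \le\ Q_{b,h}(r)\ \le\ A_b\,(B_b+\varepsilon_b)^h .
\]
\end{maintheorem}

Part (3) has a simple meaning. Let $t$ be the number of winning moves at a won position of the critical tree. Then $P_b=b/\E[t]$, whereas $B_b=\sqrt{b\,\E[1/t]}+o(1)$. Classical search is governed by the arithmetic mean of $t$, and quantum search on wide trees by its harmonic mean.

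Two lemmas carry the proof of (3). Lemma~\ref{lem:poisson} shows that children with arbitrary probabilities can be weighted so that their effect depends only on the probability of the parent. Lemma~\ref{lem:tilt} shows that a quantum adversary may favour positions with few winning moves, at every level at once, while hardly changing the distribution of the input.

The algorithm is the span-program algorithm of Jeffery and Kimmel \cite{JK17}. They bound its cost by effective resistances and, extending \cite{ZKH12}, beat $\sqrt n$ under promises on the input. Our contribution on this side is a choice of weights for every ID. The probability of the root drives the induction, an idea taken from \cite{SN15}. Weighting a single quantum search by a prior appears in \cite{Mo10}, and resistances of random hierarchical networks have long been studied in physics \cite{StW76}. The lower bounds use Ambainis's adversary method \cite{Am02} in a distributional form, as in \cite{BBH17}. The new part there is Lemma~\ref{lem:tilt} and the composition rule behind it. For general results on quantum query complexity under a distribution, see \cite{AW01,BE26}.

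Section~\ref{sec:res} relates resistances to probabilities. Section~\ref{sec:main} proves the Main Theorem. Section~\ref{sec:comp} compares it with correlated distributions and with classical search. Section~\ref{sec:rem} records what remains open.

\section{Notation and Conventions}

Every internal node has $b$ children, and all leaves have depth $h$. Negating the values on alternate levels turns every gate into a NAND gate. This preserves IDs, IIDs and numbers of queries, and at most replaces $r$ by $1-r$. We use the NAND form from now on. Thus a node has the value 0 if and only if all of its children have the value 1.

The \emph{probability} of a node is its probability of having the value 0. If the children of $v$ have probabilities $p_1,\dots,p_b$ in an ID, then $v$ has probability $p_v=\prod_j(1-p_j)$. We write $S$ for the set of children having the value 0.

In $d_r$, let $p^{(\ell)}$ be the probability of a node of height $\ell$. Then
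\begin{equation}\label{eq:iid}
p^{(h)}=r,\qquad p^{(\ell+1)}=(1-p^{(\ell)})^b,\qquad
c_{b,h}(r)=\prod_{\ell=0}^{h-1}\frac{1-(1-p^{(\ell)})^b}{p^{(\ell)}} .
\end{equation}

Given a tree and $a\in\{0,1\}$, let $X^a$ be the set of assignments that give the root the value $a$. Let $\mu^a$ be the distribution conditioned on $X^a$. A quantum query to an assignment $x$ is the unitary map $|i,e\rangle\mapsto|i,e\oplus x_i\rangle$. We count only queries. The definition of $Q(d)$ asks for error at most $1/3$ under $\mu^0$ and also under $\mu^1$, so guessing the likelier value does not qualify.

Constants hidden in $O(\cdot)$ are absolute unless stated otherwise. Whenever $b$ is assumed large, we write $L=\ln b$, and $o(1)$ refers to $b\to\infty$. Note that $\lambda\sim L$.

For a Poisson variable $N$ of mean $s>0$, define
\[
\psi(s)=\E[1/N\mid N\ge1]=\frac1{e^s-1}\sum_{k\ge1}\frac{s^k}{k\cdot k!}.
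\]
The sum equals $\Ei(s)-\ln s$ minus Euler's constant. The function $F(s)=e^{-s}\Ei(s)$ satisfies $F'=s^{-1}-F$ and $F(s)=s^{-1}+s^{-2}+O(s^{-3})$ as $s\to\infty$. The difference $\psi-F$ and its first two derivatives are exponentially small. Hence
\begin{equation}\label{eq:psi}
\psi(s)=s^{-1}+s^{-2}+O(s^{-3}),\quad
\psi'(s)=-s^{-2}+O(s^{-3}),\quad
\psi''(s)=O(s^{-3}),
\end{equation}
and, for large $b$,
\begin{equation}\label{eq:B}
b\,\psi(\lambda)=B_b^2+O(L^2),\qquad
B_b^2=e^\lambda\bigl(1+\lambda^{-1}+O(\lambda^{-2})\bigr).
\end{equation}

\section{Relationships between Resistances and Probabilities}\label{sec:res}

Give each leaf a positive weight. For an assignment $x$, define the \emph{resistance} $R_v(x)$ of each node $v$ as follows. A leaf of weight $w$ has resistance $w$ if its value is 0, and $1/w$ otherwise. If the children of $v$ have resistances $R_1,\dots,R_b$, then
\[
R_v=\sum_{j=1}^bR_j\quad\text{if }S=\emptyset,\qquad\qquad
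R_v=\Bigl(\sum_{j\in S}R_j^{-1}\Bigr)^{-1}\quad\text{if }S\ne\emptyset .
\]
According to the value of $v$, this is the effective resistance of the series-parallel network of the formula or that of its planar dual. Write $R(x)$ for the resistance of the root.

\begin{theorem}[Jeffery and Kimmel {\cite[Theorem 12 and Section 4]{JK17}}]\label{thm:jk}
Fix weights and a set $D$ of assignments meeting both $X^0$ and $X^1$. Some quantum algorithm finds the value of the root with error at most $1/3$ on every $x\in D$, and its number of queries is
\[
O\Bigl(\sqrt{\max_{x\in D\cap X^0}R(x)\cdot\max_{x\in D\cap X^1}R(x)}\Bigr).
\]
\end{theorem}

Call an ID \emph{proper} if no leaf has probability 0 or 1. For a proper ID, define
\[
K_v=\inf\ \E[R_v\mid v\text{ has value }0]\cdot\E[R_v\mid v\text{ has value }1],
\]
where the infimum is over the weights below $v$. For a leaf, $K_v=1$.

\begin{lemma}\label{lem:alg}
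Let $K\ge1$. Suppose that $K_{\mathrm{root}}\le K$ for every proper ID. Then $Q_{b,h}(r)=O(\sqrt K)$ for every $r\in(0,1)$.
\end{lemma}

\begin{proof}
For a proper ID, choose weights for which the two conditional means of $R$ have product at most $2K$. Let $D$ consist of the assignments whose resistance is at most 12 times the corresponding mean. By Markov's inequality, $D$ has measure at least $11/12$ under each $\mu^a$. Apply Theorem~\ref{thm:jk}, and reduce the error on $D$ to $1/12$ by a constant number of repetitions. Both conditional errors are then at most $1/6$.

Any ID with $0<r<1$ can be made proper by a perturbation that moves each $\mu^a$ by less than $1/6$ in total variation. We use the algorithm for the perturbed ID.
\end{proof}

In the next two lemmas, the ID is proper and the $j$-th child of $v$ has parameters $p_j$ and $K_j$.

\begin{lemma}\label{lem:rec}
For any $g_1,\dots,g_b>0$, with $g(S)=\sum_{j\in S}g_j$,
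\[
K_v\le\Bigl(\sum_jg_jK_j\Bigr)\,\E\Bigl[\frac1{g(S)}\Bigm|S\ne\emptyset\Bigr].
\]
\end{lemma}

\begin{proof}
Take weights below the $j$-th child whose product of means $K_j'$ is close to $K_j$. Multiplying all of them by a constant multiplies the resistance of the child by some $\theta$ on its 0-inputs and by $1/\theta$ on its 1-inputs. Every $\theta>0$ can be obtained. So we may assume that its mean resistance is $1/g_j$ given the value 0, and $g_jK_j'$ given the value 1.

Given $S=\emptyset$, the mean of $R_v$ is $\sum_jg_jK_j'$. Given any other $S$, it is at most $1/g(S)$, because $(\sum_{j\in S}R_j^{-1})^{-1}$ is a concave function of the $R_j$. Now let $K_j'\to K_j$.
\end{proof}

Define the \emph{hazard} of a node of probability $p$ as $\eta=-\ln(1-p)$. The hazards of the children of $v$ sum to $\ln(1/p_v)$.

\begin{lemma}\label{lem:poisson}
We have
\[
K_v\le\psi\bigl(\ln(1/p_v)\bigr)\sum_j\frac{\eta_j}{p_j}K_j .
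\]
\end{lemma}

\begin{proof}
Let $N_j$ be independent Poisson variables of means $\eta_j$. We may realize $S$ as $\{j:N_j\ge1\}$. The sum $N=\sum_jN_j$ is Poisson of mean $\ln(1/p_v)$. Put $g_j=\eta_j/p_j=\E[N_j\mid N_j\ge1]$. Then $g(S)=\E[N\mid S]$, so $1/g(S)\le\E[1/N\mid S]$ for $S\neq\emptyset$ by Jensen's inequality. Apply Lemma~\ref{lem:rec}.
\end{proof}

\section{Main Theorem}\label{sec:main}

\subsection{Upper Bounds for All Independent Distributions}

In this subsection the ID is proper and $v$ is a node of height $\ell$. Each proof is an induction on $\ell$, with a hypothesis that depends on $p_v$.

\begin{proposition}\label{prop:allb}
For each $b\ge2$ there is $m\in(0,b)$ such that $K_v\le\sqrt{b/m}\,(bm)^{\ell/2}$.
\end{proposition}

\begin{proof}
On the compact set of $(p_j)\in[0,1]^b$ with $\prod_j(1-p_j)\le1/2$, consider the continuous functions $a_j=\E[\mathbf 1_{j\in S}\,|S|^{-2}\mid S\ne\emptyset]$. They satisfy
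\[
\Bigl(\sum_j\sqrt{a_j}\Bigr)^2\le b\sum_ja_j=b\,\E\bigl[|S|^{-1}\bigm|S\ne\emptyset\bigr]\le b .
\]
Equality in the first step forces all $p_j$ to be positive, and then the last step is strict. So the maximum $m$ of the left-hand side is less than $b$.

Put $V=\sqrt{bm}$. We show that $K_v\le V^\ell$ if $p_v\le1/2$, and $K_v\le\sqrt{b/m}\,V^\ell$ otherwise. This holds for leaves.

If $p_v>1/2$, then all $p_j<1/2$. Lemma~\ref{lem:rec} with $g_j=1$ gives $K_v\le bV^{\ell-1}=\sqrt{b/m}\,V^\ell$.

If $p_v\le1/2$, take $g_j=\sqrt{a_j}$. Since $1/g(S)\le|S|^{-2}\sum_{j\in S}1/g_j$, the lemma gives $K_v\le\sqrt{b/m}\,V^{\ell-1}m=V^\ell$.
\end{proof}

\begin{proposition}\label{prop:binary}
Let $b=2$, $U=4-\sqrt5$ and $\beta=4/(9\sqrt5-1)=0.209\ldots$. Then $K_v\le U^\ell(1+\beta p_v)$.
\end{proposition}

\begin{proof}
This holds for leaves. In the induction step, take $g_j=\sqrt{p_j/(1-p_j)}$. Put $m=g_1g_2$ and $Y=g_1^2+g_2^2+m^2$, so that $p_v=1/(1+Y)$. Given $S\ne\emptyset$, the sets $\{1\},\{2\},\{1,2\}$ have probabilities $g_1^2/Y$, $g_2^2/Y$, $m^2/Y$. Direct calculation gives
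\[
(g_1+g_2)\,\E\Bigl[\frac1{g(S)}\Bigm|S\ne\emptyset\Bigr]=\frac{Y+2m}{Y},
\qquad
\frac{g_1p_1+g_2p_2}{g_1+g_2}=\frac{Y-m}{1+Y}.
\]
By Lemma~\ref{lem:rec} and the induction hypothesis,
\[
\frac{K_v}{U^{\ell-1}}\le\frac{\bigl(1+Y+\beta(Y-m)\bigr)(Y+2m)}{Y(1+Y)} .
\]
For fixed $Y$, the numerator has derivative $2+2Y+\beta Y-4\beta m$ in $m$, which is positive for $m\le Y/2$. Put $x=\sqrt{1+Y}$. Since $Y\ge2m+m^2$, we have $m\le x-1\le Y/2$. So, for fixed $p_v$, the bound is largest at $m=x-1$, which is the case $p_1=p_2$. Therefore
\[
\frac{K_v}{U^{\ell-1}}\le\frac{x(x+3)\bigl((1+\beta)x-\beta\bigr)}{x^2(x+1)} .
\]
As $1+\beta p_v=(x^2+\beta)/x^2$, it remains to show that the cubic
\begin{align*}
\Delta(x)&=U(x+1)(x^2+\beta)-x(x+3)\bigl((1+\beta)x-\beta\bigr)\\
&=(U-1-\beta)x^3+(U-3-2\beta)x^2+\beta(U+3)x+U\beta
\end{align*}
is nonnegative for $x>0$. Let $\varphi=(1+\sqrt5)/2$. From $U=(\varphi+3)/(\varphi+1)$ we get $\Delta(\varphi)=0$. Also $\Delta'(\varphi)=2-\beta(9\sqrt5-1)/2=0$. Comparing leading and constant coefficients,
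\[
\Delta(x)=(x-\varphi)^2\bigl((U-1-\beta)x+U\beta\varphi^{-2}\bigr)\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:wide}
Let $b$ be large and $V=b\,\psi(\lambda)(1+e^{3-\lambda})$. There is $\beta\ge1$, depending only on $b$, such that $K_v\le(1+\beta)V^\ell$.
\end{proposition}

\begin{proof}
Define $\gamma$ by
\[
\frac{\gamma}{1+\gamma}\Bigl(1+\frac1\lambda\Bigr)=-\frac{\psi'(\lambda)}{\psi(\lambda)} .
\]
By \eqref{eq:psi}, $\gamma=(1+o(1))/\lambda$. Put $\beta=\gamma e^\lambda\ge1$. We first show that, for all $s>0$,
\begin{equation}\label{eq:onevar}
(b+\beta s)\,\psi(s)\le V\,\frac{1+\beta e^{-s}}{1+e^{-s}} .
\end{equation}
Let $G(s)=(1+\gamma s/\lambda)\psi(s)/(1+\gamma e^{\lambda-s})$. It suffices to show $G(s)\le\psi(\lambda)$ for $s\ge\lambda-3$, and $(1+e^{-s})G(s)\le\psi(\lambda)$ for smaller $s$. We use \eqref{eq:psi} throughout, and in particular $\psi(\lambda)\ge1/\lambda$.

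\textbf{Case 1:} $|s-\lambda|\le3$. We have $G(\lambda)=\psi(\lambda)$, and $G'(\lambda)=0$ by the choice of $\gamma$. With $y=\gamma e^{\lambda-s}=\Theta(1/\lambda)$, we have $(\ln G)''\le O(\lambda^{-2})-y/(1+y)^2<0$. Hence $G(s)\le\psi(\lambda)$.

\textbf{Case 2:} $s>\lambda+3$. Then
\[
G(s)\le\Bigl(\frac1s+\frac\gamma\lambda\Bigr)s\psi(s)
\le\Bigl(\frac1{\lambda+3}+\frac\gamma\lambda\Bigr)\Bigl(1+\frac1\lambda+O(\lambda^{-2})\Bigr)
=\frac1\lambda-\frac{1+o(1)}{\lambda^2}.
\]

\textbf{Case 3:} $s=\lambda-u$ with $3<u\le\lambda/2$. Then $\lambda/s\le1+2u/\lambda$, and so
\[
\lambda(1+e^{-s})\Bigl(1+\frac{\gamma s}\lambda\Bigr)\psi(s)
\le\Bigl(1+\frac{2u}\lambda\Bigr)\Bigl(1+\frac6\lambda\Bigr)
\le1+\frac{2u+12}\lambda\le1+\gamma e^u .
\]
The last step uses $2u+12\le0.9\,e^u$ for $u\ge3$.

\textbf{Case 4:} $s<\lambda/2$. Since $\psi\le1$, we have $(1+e^{-s})G(s)\le4e^{-\lambda/2}/\gamma<1/\lambda$.

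This proves \eqref{eq:onevar}. We now show by induction that
\begin{equation}\label{eq:hyp}
\frac{\eta_v}{p_v}K_v\le V^\ell(1+\beta\eta_v).
\end{equation}
Every node satisfies $p\le\eta$ and $\eta/p\le1+\eta$. This settles the leaves. For an internal node, let $s=\sum_j\eta_j$, so that $p_v=e^{-s}$. By Lemma~\ref{lem:poisson}, the induction hypothesis and \eqref{eq:onevar},
\[
K_v\le V^{\ell-1}(b+\beta s)\psi(s)\le V^\ell\,\frac{1+\beta p_v}{1+p_v}\le V^\ell\,\frac{1+\beta\eta_v}{1+\eta_v}.
\]
This gives \eqref{eq:hyp}, which in turn gives $K_v\le(1+\beta)V^\ell$.
\end{proof}

By \eqref{eq:B}, $\sqrt V\le B_b+\varepsilon_b$ for large $b$. Thus Lemma~\ref{lem:alg} and Propositions~\ref{prop:allb}--\ref{prop:wide} prove all upper bounds of the Main Theorem.

\subsection{Replacement of Sub-trees}

Let $\Gamma$ be a nonnegative function on $X^0\times X^1$. Define $\kappa(\Gamma)$ as the least number such that, for every leaf $i$ and all nonnegative functions $u$ on $X^0$ and $w$ on $X^1$,
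\[
\sum_{x,y:\ x_i\ne y_i}\Gamma(x,y)u(x)w(y)\le\kappa(\Gamma)\,\|u\|\,\|w\| .
\]
The norms are those of $L^2(\mu^0)$ and $L^2(\mu^1)$. The \emph{densities} of $\Gamma$ are
\[
\rho_0(x)=\frac{\sum_y\Gamma(x,y)}{\mu^0(x)},\qquad
\rho_1(y)=\frac{\sum_x\Gamma(x,y)}{\mu^1(y)} .
\]
We call $\Gamma$ a \emph{pairing} if its total mass is 1. The next lemma is the usual adversary argument.

\begin{lemma}\label{lem:adv}
If both densities of a pairing $\Gamma$ are at most $5/4$, then $Q(d)\ge1/(144\,\kappa(\Gamma))$.
\end{lemma}

\begin{proof}
Let $\Psi_x$ be the current state of the algorithm on input $x$. Consider $W=\sum\Gamma(x,y)\operatorname{Re}\langle\Psi_x,\Psi_y\rangle$, which is initially 1. Let $u_i(x)$ and $w_i(y)$ be the norms of the parts of $\Psi_x$ and $\Psi_y$ that query the leaf $i$. One query changes $W$ by at most
\[
2\sum_i\sum_{x_i\ne y_i}\Gamma(x,y)u_i(x)w_i(y)\le2\kappa(\Gamma)\sum_i\|u_i\|\|w_i\|\le2\kappa(\Gamma).
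\]
The other operations do not change $W$.

Let $\alpha(x)$ be the probability of the output 1. The error under either marginal of $\Gamma$ is at most $5/12$, so $\E_\Gamma[\alpha(y)-\alpha(x)]\ge1/6$. The final states satisfy $|\langle\Psi_x,\Psi_y\rangle|\le1-(\alpha(y)-\alpha(x))^2/2$. Hence the final value of $W$ is at most $1-1/72$.
\end{proof}

We build pairings one level at a time. Consider an IID, and let $\mu^0,\mu^1$ and $p$ refer to height $\ell$. For nonempty $S\subseteq\{1,\dots,b\}$, put
\[
\pi(S)=\frac{p^{|S|}(1-p)^{b-|S|}}{1-(1-p)^b},
\]
and let $t=|S|$ with $S$ drawn from $\pi$. At height $\ell+1$, a random 0-input is $\mathbf y=(y_1,\dots,y_b)$, with the $y_j$ drawn independently from $\mu^1$. A random 1-input is $(x_S,y_{S^c})$: draw $S$ from $\pi$, and put an independent $x_j$ drawn from $\mu^0$ in place of $y_j$ for each $j\in S$.

Let $\Gamma$ be a pairing at height $\ell$. For each $S$, let $F_S$ be a nonnegative function of $y_{S^c}$ alone. Define
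\[
\widetilde\Gamma\bigl(\mathbf y,(x_S,y_{S^c})\bigr)=\pi(S)\,F_S\prod_{j\in S}\Gamma(x_j,y_j)\prod_{j\notin S}\mu^1(y_j),
\]
and let $\widetilde\Gamma$ vanish on all other pairs. Its total mass and densities are
\begin{equation}\label{eq:marg}
M=\sum_S\pi(S)\,\E F_S,\quad
\tilde\rho_0=\sum_S\pi(S)F_S\prod_{j\in S}\rho_1(y_j),\quad
\tilde\rho_1=F_S\prod_{j\in S}\rho_0(x_j).
\end{equation}
We also need the function $z(y)=\sum_x\Gamma(x,y)\rho_0(x)/\mu^1(y)$ on $X^1$. Its mean under $\mu^1$ is $\|\rho_0\|^2$.

\begin{lemma}\label{lem:comp}
We have
\[
\kappa(\widetilde\Gamma)^2\le\kappa(\Gamma)^2\,\max_{k,\,\mathbf y}\ \sum_{S\ni k}\pi(S)\,F_S^2\prod_{j\in S\setminus\{k\}}z(y_j).
\]
\end{lemma}

\begin{proof}
Fix functions $u,w$ at height $\ell+1$ and a leaf $i$ in the $k$-th sub-tree. Only sets $S\ni k$ contribute to the sum defining $\kappa(\widetilde\Gamma)$. For such $S$, the factor $F_S$ does not depend on $(x_k,y_k)$.

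Sum over $(x_k,y_k)$ first. This inner sum is at most $\kappa(\Gamma)\bar u\bar w$. Here $\bar u$ is the $L^2(\mu^1)$-norm of $u$ in the variable $y_k$, and $\bar w$ is the $L^2(\mu^0)$-norm of $w$ in the variable $x_k$. It remains to integrate $F_S\bar u\bar w$ against the measure
\[
\pi(S)\prod_{j\in S\setminus\{k\}}\Gamma(x_j,y_j)\prod_{j\notin S}\mu^1(y_j)\qquad(S\ni k).
\]
Let $J=\prod_{j\in S\setminus\{k\}}\rho_0(x_j)$, which is positive on the support of this measure. Apply the Cauchy--Schwarz inequality to $F_S\bar uJ^{1/2}$ and $\bar wJ^{-1/2}$.

In the integral of $\bar w^2/J$, summing over $y_j$ turns $\Gamma(x_j,y_j)/\rho_0(x_j)$ into $\mu^0(x_j)$. So this integral is at most $\|w\|^2$.

In the integral of $F_S^2\bar u^2J$, summing over $x_j$ turns $\Gamma(x_j,y_j)\rho_0(x_j)$ into $z(y_j)\mu^1(y_j)$. Since $\bar u$ does not depend on $S$, this integral is at most $\|u\|^2$ times the stated maximum.
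\end{proof}

\begin{proof}[Proof of the lower bounds in (1) and (2)]
At height 0 there is only one pairing. It has $\kappa=\rho_0=\rho_1=1$. Take $F_S=1$ at every level. By \eqref{eq:marg}, we get pairings with $\rho_0=\rho_1=z=1$. By Lemma~\ref{lem:comp}, each level multiplies $\kappa^2$ by at most $\sum_{S\ni k}\pi(S)=p/(1-(1-p)^b)$. Now \eqref{eq:iid} and Lemma~\ref{lem:adv} give (1).

For (2), put $q_\ell=1-p^{(\ell)}$ and $\xi=(\sqrt5-1)/2$. Then $q_{\ell+1}=1-q_\ell^2$, and hence
\[
q_{\ell+2}-\xi=(q_\ell+\xi)(1+\xi-q_\ell^2)\,(q_\ell-\xi).
\]
The function $(q+\xi)(1+\xi-q^2)$ is strictly concave on $[0,1]$ and equals 1 at both ends. So each of the sequences $q_h,q_{h-2},\dots$ and $q_{h-1},q_{h-3},\dots$ approaches $\xi$ monotonically, at a geometric rate depending only on $r$. For fixed $r$, therefore, $c_{2,h}(r)=\prod_{\ell<h}(1+q_\ell)=\Theta((1+\xi)^h)$. Finally, $\frac12\log_2(1+\xi)=0.3471\ldots$.
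\end{proof}

\subsection{Favouring Positions with Few Winning Moves}

The preceding proof gains a factor $b/\E[t]$ in $\kappa^{-2}$ at each level. To gain $b\,\E[1/t]$, we make $F_S$ roughly proportional to $1/|S|$. This distorts $\rho_1$, and the distortion must not accumulate. It does not, because the next level replaces only $O(\ln b)$ of the $b$ sub-trees, so the distortion averages out in $\tilde\rho_0$.

Let $b$ be large and $\sigma=\lceil20L\rceil$. Call a pairing \emph{tame} if
\[
\rho_0\le1+L^4/\sqrt b,\qquad\|\rho_0\|^2\le1+L^7/b,\qquad\rho_1\le2\sigma .
\]

\begin{lemma}\label{lem:tilt}
Let $\Gamma$ be a tame pairing at height $\ell$. Let $f$ be a function from $\{1,\dots,b\}$ to $[0,3\sigma/2]$ that vanishes above $\sigma$ and satisfies $\E f(t)=1$. Then there is a tame pairing $\Gamma'$ at height $\ell+1$ such that
\[
\kappa(\Gamma')^2\le\kappa(\Gamma)^2\,\frac{\E[t\,f(t)^2]}{b}\,\bigl(1+O(L^8/b)\bigr),
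\qquad\rho_1'\le(1+o(1))\max f .
\]
The error terms and the required size of $b$ do not depend on $\ell$, $p$, $\Gamma$ or $f$.
\end{lemma}

\begin{proof}
Put $\theta=L^2/\sqrt b$. By tameness, $\rho_1$ and $z$ take values in $[0,4\sigma]$. Under $\mu^1$, the mean of $\rho_1$ is 1 and that of $z$ lies in $[1,1+L^7/b]$. Only sets with $|S|\le\sigma$ matter below.

Call $\mathbf y$ \emph{regular} if $\frac1b\sum_j\rho_1(y_j)$ and $\frac1b\sum_jz(y_j)$ are both within $\theta$ of 1. By Hoeffding's inequality, this fails with probability $\exp(-\Omega(b\theta^2/\sigma^2))\le b^{-2}$. Let $E_S$ be the event that $\frac1b\sum_{j\notin S}\rho_1(y_j)$ and $\frac1b\sum_{j\notin S}z(y_j)$ are both within $2\theta$ of 1. Since $4\sigma^2/b\le\theta$, a regular $\mathbf y$ satisfies every $E_S$. Define
\[
Z_S=\frac1{b-1}\Bigl(4\sigma^2+\sum_{j\notin S}z(y_j)\Bigr),\qquad
F_S=f(|S|)\,\mathbf 1_{E_S}\,Z_S^{-(|S|-1)/2}.
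\]
These depend only on $y_{S^c}$. On $E_S$ we have $Z_S=1+O(\theta)$, and so
\begin{equation}\label{eq:F}
F_S=f(|S|)\,\mathbf 1_{E_S}\,\bigl(1+O(\sigma\theta)\bigr).
\end{equation}
We take $\Gamma'=\widetilde\Gamma/M$. We use Maclaurin's inequality twice: for a list of nonnegative numbers, the average of the products of $m$ distinct entries is at most the $m$-th power of their mean.

\textbf{Step 1: the mass.} Let $a=(|S|-1)/2$. By convexity, $Z_S^{-a}\ge1-a(Z_S-1)$. Also $\E Z_S\le1+2L^7/b$, $Z_S\geq 0$ and $\Pr[E_S]\ge1-b^{-2}$. Hence
\[
\E\bigl[\mathbf 1_{E_S}Z_S^{-a}\bigr]\ge1-b^{-2}-a\bigl(2L^7/b+b^{-2}\bigr).
\]
Together with \eqref{eq:marg} and \eqref{eq:F}, this gives
\begin{equation}\label{eq:M}
1-O(L^8/b)\le M\le1+O(\sigma\theta).
\end{equation}

\textbf{Step 2: the value of $\kappa$.} Fix $k$ and $\mathbf y$. Let $\bar z$ be the mean of $z(y_j)$ over $j\ne k$. For $S\ni k$ we have $\bar z\le Z_S$, and so $F_S^2\,\bar z^{\,|S|-1}\le f(|S|)^2$. Apply Maclaurin's inequality to the sets of each size separately. We get
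\[
\sum_{S\ni k}\pi(S)F_S^2\prod_{j\in S\setminus\{k\}}z(y_j)\le\sum_{S\ni k}\pi(S)f(|S|)^2=\frac{\E[t\,f(t)^2]}b .
\]
Lemma~\ref{lem:comp} and \eqref{eq:M} give the bound on $\kappa(\Gamma')$.

\textbf{Step 3: the density $\rho_0'$.} If $\tilde\rho_0(\mathbf y)>0$, then some $E_S$ holds, so $\frac1b\sum_j\rho_1(y_j)\le1+3\theta$. By \eqref{eq:marg}, \eqref{eq:F} and Maclaurin's inequality, $\tilde\rho_0\le1+O(\sigma\theta)$ everywhere.

Now let $\mathbf y$ be regular, and draw $m\le\sigma$ indices uniformly without replacement. At each draw, the conditional mean of $\rho_1(y_j)$ is at least $1-\theta-2\sigma^2/b\ge1-2\theta$. So the mean of the product is at least $(1-2\theta)^m$. Since every $E_S$ holds, $\tilde\rho_0(\mathbf y)\ge1-O(\sigma\theta)$.

By \eqref{eq:M}, the same two bounds hold for $\rho_0'=\tilde\rho_0/M$. Since $\sigma\theta=O(L^3/\sqrt b)$, we get $\rho_0'\le1+L^4/\sqrt b$. As $\rho_0'$ has mean 1,
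\[
\|\rho_0'\|^2-1=\|\rho_0'-1\|^2\le O(\sigma^2\theta^2)+b^{-2}\le L^7/b .
\]

\textbf{Step 4: the density $\rho_1'$.} By \eqref{eq:marg}, \eqref{eq:F} and \eqref{eq:M},
\[
\rho_1'\le(1+O(\sigma\theta))\,(1+L^4/\sqrt b)^\sigma\max f=(1+o(1))\max f\le2\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in (3)]
We first locate the probabilities in $d_r$. Put $s_\ell=b\,p^{(\ell)}$. By \eqref{eq:iid},
\[
1-p^{(\ell+1)}\le s_\ell\le\ln(1/p^{(\ell+1)}).
\]
Downward induction from $p^{(h)}=r$ shows that $p^{(\ell)}\in[b^{-2},1-1/b]$ for all $\ell$, and that $s_\ell\le2L$ for $\ell<h$.

For $\ell\le h-2$, taking logarithms in \eqref{eq:iid} gives $s_\ell=\ln(b/s_{\ell+1})+O(L^2/b)$. In particular $s_\ell\ge2$. Since $\lambda=\ln(b/\lambda)$, it follows for $\ell\le h-3$ that
\[
|s_\ell-\lambda|\le\tfrac12|s_{\ell+1}-\lambda|+O(L^2/b).
\]
Therefore
\begin{equation}\label{eq:close}
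s_\ell=\lambda+O(L^2/b)\qquad\text{for all }\ \ell\le h-2-2L .
\end{equation}

At a level $\ell<h$, the variable $t$ is $\mathrm{Bin}(b,p^{(\ell)})$ conditioned to be positive. Conditioning on the position of the first success, we get
\[
\Pr[t>\sigma]\le\Pr[\mathrm{Bin}(b,p^{(\ell)})\ge\sigma]\le(2eL/\sigma)^\sigma\le b^{-2}.
\]
Put $H_\ell=\E[t^{-1}\mathbf 1_{t\le\sigma}]$. Then $H_\ell\ge2/(3\sigma)$. When \eqref{eq:close} holds, $\mathrm{Bin}(b,p^{(\ell)})$ is within $O(L^2/b)$ of the Poisson law of mean $\lambda$ in total variation, by Le Cam's inequality. In that case, by \eqref{eq:B},
\begin{equation}\label{eq:H}
bH_\ell=b\,\psi(\lambda)+O(L^2)=B_b^2+O(L^2).
\end{equation}

The pairing at height 0 is tame. For $\ell=0,\dots,h-2$, apply Lemma~\ref{lem:tilt} with $f(m)=\mathbf 1_{m\le\sigma}/(mH_\ell)$. Since $\E[tf(t)^2]=1/H_\ell$, this step multiplies $\kappa^{-2}$ by at least $bH_\ell(1-O(L^8/b))$. This factor is always at least 1. By \eqref{eq:H} and $B_b^2\sim b/L$, at all but $O(L)$ levels it is at least
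\[
B_b^2-O(L^7)\ge(B_b-\varepsilon_b)^2 .
\]

For $\ell=h-1$, apply the lemma with $f(m)=\mathbf 1_{m\le\sigma}/\Pr[t\le\sigma]$. This does not increase $\kappa$, and both densities of the result are at most $1+o(1)\le5/4$. By Lemma~\ref{lem:adv},
\[
Q(d_r)\ge\tfrac1{144}(B_b-\varepsilon_b)^{h-O(L)} .
\]
This completes the proof of the Main Theorem.
\end{proof}

\section{Comparison with Correlated Distributions and Classical Search}\label{sec:comp}

Classically, the equilibrium among IDs lies below the equilibrium among all distributions \cite{LT07,SN15}. The same holds for quantum algorithms, by a polynomial factor.

\begin{corollary}\label{cor:corr}
Fix $b\ge2$ and $0<r<1$. The maximum of $Q(d)$ over all distributions in which the root has probability $r$ is $\Theta(\sqrt n)$. It exceeds $Q_{b,h}(r)$ by a factor $\Omega(n^{\delta_b})$, where the constant depends on $b$.
\end{corollary}

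\begin{proof}
The upper bound $O(\sqrt n)$ holds on every input \cite{Re11}. The lower bound is that of \cite{BS04}, and we recover it as follows. The proof of Lemma~\ref{lem:comp} does not use the form of $\pi$. Let $\pi$ be uniform on singletons. Then $\mu^0$ and $\mu^1$ become uniform on the reluctant inputs of Saks and Wigderson \cite{SW86}, and $F_S=1$ gives $\kappa^2\le b^{-h}$. Apply Lemma~\ref{lem:adv} to $r\mu^0+(1-r)\mu^1$. The last assertion follows from part (1) of the Main Theorem.
\end{proof}

Let $d_*$ be the critical IID, in which every node has probability $1-\xi$. By Theorem~\ref{thm:classical} and \eqref{eq:iid}, its classical cost is $P_b^h$.

Allowing errors does not lower this order. By the two-function inequality of \cite{OSSS05}, the covariance of the output of a decision tree with the root is at most $\sum_i\Pr[i\text{ is queried}]\Pr[i\text{ is pivotal}]$. Under $d_*$, each leaf is pivotal with probability $\xi^{(b-1)h}=P_b^{-h}$. Our error condition forces covariance at least $\xi(1-\xi)/3$.

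\begin{corollary}\label{cor:sub}
For every sufficiently large $b$ there is $\delta>0$ such that $Q(d_*)\ge(P_b^h)^{1/2+\delta}$ for all large $h$.
\end{corollary}

\begin{proof}
For large $b$, the fixed point $1-\xi$ of $p\mapsto(1-p)^b$ lies in $[1/b,1-1/b]$. By \eqref{eq:close}, $b(1-\xi)=\lambda+O(L^2/b)$, so $P_b=e^\lambda+O(1)$. By \eqref{eq:B}, $B_b-\sqrt{P_b}\sim e^{\lambda/2}/(2\lambda)$, which tends to infinity. Thus $B_b-\varepsilon_b>\sqrt{P_b}$, and part (3) of the Main Theorem applies.
\end{proof}

\section{Conclusive Remarks}\label{sec:rem}

The algorithm must depend on the distribution. Every reluctant input has a pivotal leaf. Randomizing only this leaf gives an ID with any prescribed probability of the root. A single algorithm that served all these IDs would be correct on every reluctant input, and so would need $\Omega(\sqrt n)$ queries.

We have not found the exact quantum branching factor for any fixed $b$. For binary trees, our bounds on the exponent are $0.3471\ldots$ and $\log_4(4-\sqrt5)=0.4093\ldots$. Likewise, we have shown that an IID is hardest only for large $b$, and only up to an additive $2\varepsilon_b$ in the branching factor. Two questions remain. Is $Q_{b,h}(r)$ within a constant factor of $Q(d_r)$ for every fixed $b$ and $r$? Does Corollary~\ref{cor:sub} hold already for $b=2$?

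\end{document}
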